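\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Stability Proof for Event-Based Distributed Estimation via a Polynomial Identity and a Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the event-based distributed Kalman filter of Yan, Mo, and Ishii, which runs on a connected undirected sensor network. Their main result says that the local estimates average to the centralized estimate and have bounded error covariance. It requires a stable centralized filter, local filters that contain the unstable modes of the plant, bounded triggering errors, and a Riccati-based gain, which is available when the Mahler measure of those modes is below a threshold set by the graph. We give a short, self-contained proof of the full result. One polynomial identity bounds the local residuals, and one contraction, valid on every sample path, bounds the disagreement among sensors. The lossless decomposition of the Kalman filter, the matrix equations behind it, and the $c$-martingale analysis are all avoided. Of the noises, the proof uses only that their second moments are bounded.
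\end{abstract}

\section{Introduction}
In a sensor network, the state of a plant is often observable from all measurements together but not from those of a single node. Distributed estimators overcome this by letting neighbors exchange information, typically through a consensus step added to a Kalman filter \cite{olfati}. Since transmissions consume energy, event-based versions have also been developed, in which a node stays silent until its neighbors' information about it has become inaccurate \cite{battistelli}.

One line of work separates filtering from communication. Mo and Garone \cite{mo} write the steady-state Kalman estimate as a weighted sum of local filters. Yan \textit{et al.} \cite{full} drive these filters by residuals of bounded covariance and fuse them with the synchronization protocol of You and Xie \cite{you}. Yan, Mo, and Ishii \cite{source} add event-based communication. Their main result \cite[Theorems 1--3]{source} is that, under a condition linking the unstable modes to the graph, any triggering rule with bounded error synchronizes the local states, preserves the Kalman estimate as the network average, and gives every sensor a bounded error covariance.

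The proof in \cite{source} has two long parts. The first uses three lemmas on controllability and matrix equations to construct two matrices for each sensor, one to recover the Kalman estimate and one to bound the residual. The second diagonalizes the Laplacian and studies a stochastic Lyapunov function through conditional expectations, Young's inequality, and a $c$-martingale lemma. The conference paper \cite{conf} takes the same route under extra spectral assumptions.\footnote{A journal version of \cite{source} has appeared as \cite{journal}. We have not examined its proofs. Comparisons and numbering refer to the arXiv text.}

We prove the same three theorems, for the same algorithm, without these constructions. The simplification has three parts:

1) The residual and the measurement of a sensor are related by a scalar polynomial identity. The bound on the residual follows from it and the Cayley--Hamilton theorem.

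2) When the states of all sensors are placed side by side in a matrix, the Riccati inequality that defines the gain makes the disagreement contract on every sample path. The only probabilistic tool left is the triangle inequality in $L^2$.

3) The sum of the columns of the state matrix obeys the Kalman recursion itself, so no decomposition of the Kalman filter is needed.

The tools are classical. The identity in 1) is the return-difference formula for open- and closed-loop characteristic polynomials \cite{kailath}, used in the spirit of the internal model principle \cite{francis}. The contraction in 2) is a matrix form of the mode-by-mode computation in \cite{you} and \cite[Lemma 5]{source}. Viewing the triggering error as a bounded input to a stable system is the approach of Lunze and Lehmann \cite{lunze} and Trimpe \cite{trimpe}. The summation in 3) starts as in \cite[Theorem 2]{source}. Our contribution is to show that these tools suffice.

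Section~\ref{sec:formulation} describes the estimator. Section~\ref{sec:residual} bounds the residuals, and Section~\ref{sec:analysis} proves the three theorems. An example and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}. The Appendix proves that the Riccati inequality is solvable, a known fact that \cite{source} uses without proof.

\textit{Notations}: We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\chi_F(s)=\det(sI-F)$. A matrix is \emph{Schur} if all its eigenvalues have modulus less than one. A \emph{signal} is a sequence $u(k)$, $k\geq0$, of real or complex random vectors or matrices, each with finite norm $\|u(k)\|_{L^2}=(\mathbb{E}|u(k)|^2)^{1/2}$. It is \emph{stable} if $\sup_k\|u(k)\|_{L^2}<\infty$. Since $\cov(u(k))\leq\mathbb{E}|u(k)|^2I$, a stable vector signal has uniformly bounded covariance. The forward shift is $(qu)(k)=u(k+1)$. Sums, shifts, and fixed linear images of stable signals are stable.

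\section{Problem Formulation}\label{sec:formulation}
\subsection{System setup and centralized estimator}
A plant with state $x(k)\in\mathbb{R}^n$ is observed by $m\geq2$ sensors:
\begin{equation}\label{eqn:plant}
x(k+1)=Ax(k)+w(k),\quad y(k)=Cx(k)+v(k).
\end{equation}
Sensor $i$ reads the $i$th entry $y_i=C_ix+v_i$. We assume that $\mathbb{E}|x(0)|^2<\infty$ and that $w$ and $v$ are stable, which covers the Gaussian model of \cite{source}. Coordinates are chosen so that $A=\diag(A^u,A^s)$, where $A^s$ is Schur and all eigenvalues of $A^u$ have modulus at least one. Either block may be empty.

The centralized estimate is given by $\hat x(0)=0$ and
\begin{equation}\label{eqn:central}
\hat x(k+1)=\Phi\hat x(k)+Ky(k+1),\quad \Phi\triangleq A-KCA,
\end{equation}
where $K$ is the steady-state Kalman gain or another observer gain. With $r$ the rank of $K$, factor
\begin{equation}\label{eqn:factor}
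K=\tilde KV=\sum_{l=1}^r\tilde K_lV_l,
\end{equation}
where $\tilde K_l$ are the columns of $\tilde K\in\mathbb{R}^{n\times r}$ and $V_l$ are the rows of $V=[V_{li}]\in\mathbb{R}^{r\times m}$.

The sensors form a connected graph with weights $a_{ij}=a_{ji}\geq0$. Its Laplacian $\cL$ is symmetric, satisfies $\cL\one_m=0$, and has eigenvalues $0=\mu_1<\mu_2\leq\cdots\leq\mu_m$.

\subsection{The event-based distributed estimator}
We recall \cite[Algorithm 1]{source}, allowing local filters of any order $d\geq1$. Let $b=\one_d$, $\beta\in\mathbb{R}^d$, $\Lambda\in\mathbb{R}^{d\times d}$, and $S=\Lambda+b\beta^T$. Starting from $\hat\xi_i(0)=0$, sensor $i$ computes its residual $z_i$ by
\begin{equation}\label{eqn:filter}
\begin{split}
z_i(k)&=y_i(k+1)-\beta^T\hat\xi_i(k),\\
\hat\xi_i(k+1)&=S\hat\xi_i(k)+bz_i(k).
\end{split}
\end{equation}
It also keeps a state $\eta_i=\col(\eta_{0,i},\ldots,\eta_{r,i})$, with $\eta_{0,i}\in\mathbb{R}^n$ and the other blocks in $\mathbb{R}^d$. This state starts at zero and obeys
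\begin{equation}\label{eqn:update}
q\eta_i=H\eta_i+L_iz_i+BT\sum_{j=1}^ma_{ij}(\widehat\eta_j-\widehat\eta_i).
\end{equation}
Here $L_i$ is the $i$th column of $L$, and for a gain $\Gamma\in\mathbb{R}^{1\times d}$,
\begin{gather*}
H=\begin{bmatrix}\Phi&\tilde K\otimes\beta^T\\0&I_r\otimes S\end{bmatrix},\quad
L=\begin{bmatrix}K\\V\otimes b\end{bmatrix},\\
B=\begin{bmatrix}0\\I_r\otimes b\end{bmatrix},\quad
T=\begin{bmatrix}0&I_r\otimes\Gamma\end{bmatrix}.
\end{gather*}
The prediction is $\widehat\eta_i(k)=H^{k-k^i_s}\eta_i(k^i_s)$, where $k^i_s\leq k$ is the latest triggering instant of sensor $i$. The triggering error and the local estimate are
\begin{equation}
\epsilon_i\triangleq\widehat\eta_i-\eta_i,\qquad \breve x_i\triangleq m\eta_{0,i}.
\end{equation}

\begin{assumption}[Filter design]\label{as:design}
The matrices $\Phi$ and $\Lambda$ are Schur, and $\chi_S(A^u)=0$.
\end{assumption}

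\begin{assumption}[Triggering]\label{as:trigger}
There is a constant $\hbar$ such that $|\epsilon_i(k)|^2\leq\hbar$ for all $i$ and $k$.
\end{assumption}

The recursions are linear with inputs $w$, $v$, and $\epsilon_i$. By induction on $k$, all sequences above are therefore signals.

\begin{remark}
The setting of \cite{source} is a special case. There $d=n$, the matrix $\Lambda$ is Schur with $\chi_\Lambda=\chi_\Phi$, and $\chi_{A^u}$ divides $\chi_S$. These conditions imply Assumption~\ref{as:design} by the Cayley--Hamilton theorem. Assumption~\ref{as:trigger} is exactly the condition imposed there on the triggering rule. The design in \cite{source} also requires $\Lambda$ to be a non-derogatory Jordan matrix sharing no eigenvalue with $S$. We need neither this nor $\chi_\Lambda=\chi_\Phi$.
\end{remark}

\section{Stability of the Local Residuals}\label{sec:residual}
This section shows that $z_i$ is stable even when $y_i$ is not. We start with a standard fact, which needs no independence.

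\begin{lemma}\label{lmm:stable}
A signal $u$ is stable in either of the following cases:
\begin{enumerate}
\item $qu-Fu$ is stable for some Schur matrix $F$.
\item $g(q)u$ is stable for some monic polynomial $g$ whose roots all have modulus less than one.
\end{enumerate}
\end{lemma}
\begin{proof}
1) With $f=qu-Fu$, we have $u(k)=F^ku(0)+\sum_{t<k}F^{k-1-t}f(t)$. Apply the triangle inequality in $L^2$ and use $\sum_t\|F^t\|<\infty$.

2) Remove the factors $q-\lambda$ of $g(q)$ one at a time, using 1) with $F=\lambda I$.
\end{proof}

\begin{lemma}\label{lmm:residual}
Under Assumption~\ref{as:design}, every $z_i$ is stable.
\end{lemma}
\begin{proof}
By \eqref{eqn:filter}, $(qI-S)\hat\xi_i=bz_i$. Multiplying by the adjugate gives $\chi_S(q)\hat\xi_i=\adj(qI-S)bz_i$. Since $qy_i=z_i+\beta^T\hat\xi_i$,
\begin{equation}\label{eqn:identity}
\begin{split}
\chi_S(q)\,qy_i&=\big[\chi_S(q)+\beta^T\adj(qI-S)b\big]z_i\\
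&=\chi_\Lambda(q)z_i.
\end{split}
\end{equation}
The last step is the formula $\det(N+b\beta^T)=\det N+\beta^T\adj(N)b$ with $N=sI-S$.

The polynomial $g=\chi_{A^s}\chi_S$ satisfies $g(A)=0$. For each fixed $j$, the signal $q^jx-A^jx=\sum_{t<j}A^{j-1-t}q^tw$ is stable. Hence $g(q)x=g(q)x-g(A)x$ is stable. By \eqref{eqn:identity}, so is
\begin{equation*}
\chi_{A^s}(q)\chi_\Lambda(q)z_i=q\big[C_ig(q)x+g(q)v_i\big].
\end{equation*}
As $A^s$ and $\Lambda$ are Schur, part 2) of Lemma~\ref{lmm:stable} applies.
\end{proof}

\section{Estimation Performance Analysis}\label{sec:analysis}
Place the $l$th blocks of all sensors side by side as $X_l\triangleq[\eta_{l,1}\ \cdots\ \eta_{l,m}]$, and form $E_l$ from the errors $\epsilon_i$ in the same way. With $Z\triangleq\diag(z_1,\ldots,z_m)$, the block rows of \eqref{eqn:update} read
\begin{align}
qX_0&=\Phi X_0+\sum_{l=1}^r\tilde K_l(\beta^TX_l+V_lZ),\label{eqn:X0}\\
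qX_l&=SX_l+bV_lZ-b\Gamma(X_l+E_l)\cL,\quad l\geq1.\label{eqn:Xl}
\end{align}
We multiply these equations on the right twice: by $J\triangleq I-\one_m\one_m^T/m$ to obtain the disagreement, and by $\one_m$ to obtain the sum.

\subsection{Synchronization of local states}
The gain is chosen as in \cite{source}. Let $\cM(S)=\prod_j\max\{1,|\lambda_j(S)|\}$ be the Mahler measure of $S$, and suppose that
\begin{equation}\label{eqn:mahler}
\cM(S)<\frac{\mu_m+\mu_2}{\mu_m-\mu_2},
\end{equation}
where the right side is $+\infty$ if $\mu_2=\mu_m$. Take any $\zeta>0$ and $\cP>0$ such that
\begin{gather}
\frac{\mu_m-\mu_2}{\mu_m+\mu_2}\leq\zeta<\frac{1}{\cM(S)},\label{eqn:zeta}\\
\cR\triangleq\cP-S^T\cP S+(1-\zeta^2)\frac{S^T\cP bb^T\cP S}{b^T\cP b}>0,\label{eqn:riccati}
\end{gather}
and set
\begin{equation}\label{eqn:gain}
\Gamma=c\,\frac{b^T\cP S}{b^T\cP b},\qquad c=\frac{2}{\mu_2+\mu_m}.
\end{equation}
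The Appendix shows that such a $\cP$ exists. The proofs below hold for every choice of it.

Write $|D|_\cP\triangleq|\cP^{1/2}D|$. Let $\Pi\triangleq bb^T\cP/(b^T\cP b)$ be the projection onto the span of $b$ that is orthogonal in the inner product defined by $\cP$. Then $b\Gamma=c\Pi S$.

\begin{lemma}\label{lmm:contraction}
If \eqref{eqn:riccati} holds, there is $\theta\in(0,1)$ such that
\begin{equation}
|(I-\Pi)SD+\Pi SDW|_\cP\leq\theta|D|_\cP
\end{equation}
for all $D\in\mathbb{R}^{d\times m}$ and all $W\in\mathbb{R}^{m\times m}$ with $\|W\|\leq\zeta$.
\end{lemma}
\begin{proof}
Choose $\theta\in(0,1)$ with $\cR\geq(1-\theta^2)\cP$. By the Pythagorean theorem in each column, the square of the left side is
\begin{align*}
&|(I-\Pi)SD|_\cP^2+|\Pi SDW|_\cP^2\\
&\quad\leq|SD|_\cP^2-(1-\zeta^2)|\Pi SD|_\cP^2\\
&\quad=\tr\big(D^T(\cP-\cR)D\big)\leq\theta^2|D|_\cP^2.\qedhere
\end{align*}
\end{proof}

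The following theorems carry the same numbers as in \cite{source}.

\begin{theorem}\label{thm:sync}
Let Assumptions~\ref{as:design} and~\ref{as:trigger} and \eqref{eqn:mahler}--\eqref{eqn:gain} hold, and put $\bar\eta=\frac1m\sum_i\eta_i$. Then we have:
\begin{enumerate}
\item Consistency: $\bar\eta(k+1)=H\bar\eta(k)+\frac1m\sum_iL_iz_i(k)$ for all $k$.
\item Consensus: every $\eta_i-\bar\eta$ is stable. In particular, there is $\Xi>0$ with $\cov[\eta_i(k)-\bar\eta(k)]\leq\Xi$ for all $i$ and $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Average \eqref{eqn:update} over $i$. The coupling terms cancel because $a_{ij}=a_{ji}$.

2) The $i$th column of $D_l\triangleq X_lJ$ is the $l$th block of $\eta_i-\bar\eta$, so we must show that $D_0,\ldots,D_r$ are stable. The symmetric matrix $W\triangleq J-c\cL$ has eigenvalues $0$ and $1-c\mu_j$, $j\geq2$. Thus $\|W\|\leq\zeta$ by \eqref{eqn:zeta}.

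For $l\geq1$, multiply \eqref{eqn:Xl} by $J$. Using $\cL J=J\cL=\cL$, $D_lJ=D_l$, and $b\Gamma=c\Pi S$, we get
\begin{equation}
qD_l=(I-\Pi)SD_l+\Pi SD_lW+G_l,
\end{equation}
where $G_l\triangleq b(V_lZJ-\Gamma E_l\cL)$ is stable by Lemma~\ref{lmm:residual} and Assumption~\ref{as:trigger}. By Lemma~\ref{lmm:contraction}, on every sample path,
\begin{equation*}
|D_l(k+1)|_\cP\leq\theta|D_l(k)|_\cP+|G_l(k)|_\cP.
\end{equation*}
Taking $L^2$ norms and iterating from $D_l(0)=0$ gives
\begin{equation}
\|\cP^{1/2}D_l(k)\|_{L^2}\leq\frac{\sup_t\|\cP^{1/2}G_l(t)\|_{L^2}}{1-\theta},
\end{equation}
so $D_l$ is stable. Finally, multiplying \eqref{eqn:X0} by $J$ shows that $qD_0-\Phi D_0=\sum_{l\geq1}\tilde K_l(\beta^TD_l+V_lZJ)$ is stable. By Lemma~\ref{lmm:stable}, so is $D_0$.
\end{proof}

\subsection{Stability of local estimators}
The statement about the average is purely algebraic.

\begin{theorem}\label{thm:average}
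For any gain $\Gamma$ and any triggering rule, the estimator of Section~\ref{sec:formulation} satisfies
\begin{equation}
\frac1m\sum_{i=1}^m\breve x_i(k)=\hat x(k),\quad k\geq0.
\end{equation}
\end{theorem}
\begin{proof}
Let $l\geq1$. By \eqref{eqn:Xl} and \eqref{eqn:filter}, both $X_l\one_m$ and $\sum_iV_{li}\hat\xi_i$ solve $qu=Su+bV_lZ\one_m$ with $u(0)=0$. They are therefore equal, and
\begin{equation*}
(\beta^TX_l+V_lZ)\one_m=\sum_{i=1}^mV_{li}(\beta^T\hat\xi_i+z_i)=V_l\,qy.
\end{equation*}
Now \eqref{eqn:X0} and \eqref{eqn:factor} give $qX_0\one_m=\Phi X_0\one_m+K\,qy$. This is \eqref{eqn:central} with the same initial value, so $\hat x=X_0\one_m=\frac1m\sum_i\breve x_i$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:design} and~\ref{as:trigger} and \eqref{eqn:mahler}--\eqref{eqn:gain} hold. Then, for every sensor $i$,
\begin{equation}
\sup_{k\geq0}\mathbb{E}|\breve x_i(k)-x(k)|^2<\infty.
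\end{equation}
In particular, $\cov(\breve x_i(k)-x(k))$ is bounded uniformly in $k$.
\end{theorem}
\begin{proof}
By \eqref{eqn:plant} and \eqref{eqn:central}, the error $e=\hat x-x$ satisfies
\begin{equation*}
qe-\Phi e=(KC-I)w+K\,qv,
\end{equation*}
so it is stable by Lemma~\ref{lmm:stable}. By Theorem~\ref{thm:average}, $\breve x_i-\hat x$ is the $i$th column of $mD_0$, which is stable by Theorem~\ref{thm:sync}. The sum of these two signals is $\breve x_i-x$.
\end{proof}

\begin{remark}
The triggering instants depend on the noisy states, so $G_l$ may be correlated with $D_l$. Such dependence is the reason given in \cite{source} for turning to $c$-martingales. It causes no difficulty here, because the triangle inequality holds for every joint distribution.
\end{remark}

\begin{remark}
The same proofs work with $L^p$ in place of $L^2$, for $1\leq p\leq\infty$. If $x(0)$, $w$, and $v$ are bounded in $L^p$ and the other hypotheses of Theorem~\ref{thm:main} hold, then $\breve x_i-x$ is bounded in $L^p$. The case $p=\infty$ is that of bounded noise, an extension suggested in \cite{source}.
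\end{remark}

\section{Numerical Example}\label{sec:example}
The following example can be checked by hand. Four sensors form a ring with unit weights, so $\mu_2=2$, $\mu_4=4$, and the right side of \eqref{eqn:mahler} is $3$. Let $A=2I_2$, let $C$ have rank two, and let $K$ be any gain that makes $\Phi$ Schur.

Assumption~\ref{as:design} holds with $d=1$, $\Lambda=0$, and $S=\beta=2$. Identity \eqref{eqn:identity} becomes
\begin{align*}
z_i(k+1)&=y_i(k+2)-2y_i(k+1)\\
&=C_iw(k+1)+v_i(k+2)-2v_i(k+1),
\end{align*}
in which the growing state has cancelled. With $\zeta=1/3$ and $\cP=1$, we get $\cR=5/9$ and $\Gamma=2/3$, and Lemma~\ref{lmm:contraction} holds with $\theta=2/3$. Theorem~\ref{thm:main} thus applies to every rule satisfying Assumption~\ref{as:trigger}. In comparison, requiring $\chi_{A^u}$ to divide $\chi_S$, as in \cite{source}, would force $\cM(S)\geq4$ and violate \eqref{eqn:mahler}.

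\section{Conclusion}\label{sec:conclusion}
We have reproved the synchronization, averaging, and stability theorems of \cite{source} under hypotheses implied by the original ones. The local filter cancels the unstable modes through \eqref{eqn:identity}, the Riccati inequality contracts the disagreement, and the network sum follows the centralized recursion. Neither the Gaussian distribution of the noises nor the optimality of the Kalman gain is needed for these conclusions.

\appendix[Solvability of the Riccati Inequality]
The following fact is known from quantized control \cite{elia,fu} and underlies \cite{you}. It serves only to show that the gain \eqref{eqn:gain} exists. We prove it by the standard Gramian argument of minimum-energy control.

\begin{lemma}
If $\Lambda=S-b\beta^T$ is Schur, $b\neq0$, and $0<\zeta<1/\cM(S)$, then \eqref{eqn:riccati} has a solution $\cP>0$.
\end{lemma}
\begin{proof}
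Solvability is unchanged by a real change of basis $(S,b)\mapsto(GSG^{-1},Gb)$, under which $\cP$ becomes $G^{-T}\cP G^{-1}$. For $\cP=I$, inequality \eqref{eqn:riccati} says that
\begin{equation}\label{eqn:goal}
\|N_bS\|<1,\qquad N_b\triangleq I-(1-\zeta)\frac{bb^T}{|b|^2}.
\end{equation}
It therefore suffices to find a basis in which \eqref{eqn:goal} holds.

Start with a basis in which $S=\diag(S_u,S_s)$ and $b=\col(b_u,b_s)$, where $\|S_s\|<1$ and all eigenvalues of $S_u$ have modulus at least one. If $S_u$ is empty, \eqref{eqn:goal} holds because $\|N_b\|\leq1$. Otherwise, $(S_u,b_u)$ is controllable by the eigenvector test. Indeed, a left eigenvector of $S_u$ annihilating $b_u$, padded with zeros, would be a left eigenvector of the Schur matrix $\Lambda$ with the same eigenvalue.

Since $|\det S_u|=\cM(S)$, we can choose $\gamma\in(0,1)$ such that $U=S_u/\gamma$ satisfies $\zeta|\det U|\leq1$. The Gramian
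\begin{equation*}
Y=\sum_{t\geq1}(U^{-t}b_u)(U^{-t}b_u)^T
\end{equation*}
converges because $U^{-1}$ is Schur, is positive definite by controllability, and satisfies $UYU^T=Y+b_ub_u^T$. After the change of basis $Y^{-1/2}$ in the first block, we have $UU^T=I+b_ub_u^T$. Taking determinants gives $1+|b_u|^2=(\det U)^2$. Hence $N_{b_u}UU^TN_{b_u}$ has eigenvalue $\zeta^2(\det U)^2\leq1$ along $b_u$ and is the identity on the orthogonal complement. It follows that $\|N_{b_u}S_u\|\leq\gamma$.

Finally, scale the second block of coordinates by $\tau>0$. This leaves $S$ unchanged and replaces $b$ by $\col(b_u,\tau b_s)$. As $\tau\to0$, the matrix $N_bS$ tends to $\diag(N_{b_u}S_u,S_s)$, whose norm is less than one. Thus \eqref{eqn:goal} holds for small $\tau$.
\end{proof}

\end{document}
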